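\documentclass[onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\def\remark{\noindent\textbf{Remark. }}
\def\pf{\noindent{\sc Proof. }}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\rqed}{\hfill$\triangle$\medskip}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Multi-Robot Path Planning on Graphs with Short Corridors: Bounded Stretch for the Maximum Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far any single robot must travel in multi-robot path planning on an $N$-vertex graph. The largest start-to-goal distance $d$ is a lower bound, and we show that congestion adds little to it. Assume that the corridors of the graph (chains of degree-two vertices) have bounded length and that a sufficiently large constant number of vertices are empty. On grids with obstacles, we compute in polynomial time a plan in which every robot travels $O(d)$, however many robots must share a bottleneck. This is a constant-factor approximation for the maximum distance objective. On all graphs satisfying the two assumptions, with no bound on the degrees, we obtain both $O(d\log N)$ and $O(d+\log^{O(1)}N)$. These bounds, and the number of empty vertices needed, depend polynomially on the corridor length, and such a dependence is necessary. We also show that, with two groups of interchangeable robots, the objective is NP-hard to approximate within any factor below two. This settles the maximum distance case of a conjecture of Yu and LaValle.
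\end{abstract}

\section{Introduction}
In {\em multi-robot path planning on graphs} (MPP), labeled robots must reach their goal vertices without colliding. Yu and LaValle \cite{YL} considered four objectives: total arrival time, makespan, total distance, and maximum distance. They proved that each is NP-hard and that no two can always be optimized together. They then called for approximation algorithms and for a closer study of how the objectives are related. This paper concerns the maximum distance, which determines the range that each robot of a fleet must have.

Consider two crowded square rooms joined by one door, and suppose that the robots in them must change sides. If the longest trip has length $d$, then $\Theta(d^2)$ robots pass the door, so the makespan is $\Omega(d^2)$. Waiting costs no distance, but stepping aside does, and a robot near the door may be asked to step aside $\Theta(d^2)$ times. We show that this work can be shared so evenly that every robot travels $O(d)$.

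{\bf Related work.} Kornhauser, Miller, and Spirakis \cite{KMS} characterized the solvable instances of pebble motion and solved them with $O(N^3)$ moves, where $N$ is the number of vertices. On trees, solvability is governed by the corridor lengths and the number of empty vertices; see also \cite{Ard}. Optimization remains NP-hard on planar graphs for all four objectives \cite{Yu16}, and hardness of approximation is studied in \cite{Ma,TG}. Yu and LaValle conjectured that both distance objectives remain NP-hard for two groups of interchangeable robots. Geft \cite{Geft} recently proved this for the total distance.

The closest positive result is due to Demaine et al.\ \cite{Dem}. On a rectangular grid without obstacles they achieve makespan $O(d)$, and hence maximum distance $O(d)$. Such a plan is said to have {\em bounded stretch}. Yu \cite{Yu18} treats higher dimensions. Fekete et al.\ \cite{Fek} study fully occupied simple polyominoes. Their makespan bounds depend on the width of the bottlenecks, and they show that makespan $\Omega(d^2)$ can be necessary. For discs among obstacles, Agarwal et al.\ \cite{Aga} approximate the total distance when every start and goal has free space reserved around it. To our knowledge, no constant or logarithmic approximation of the maximum distance was known for crowded maps with arbitrary bottlenecks.

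{\bf Contributions.} Suppose that no corridor is longer than $L\ge2$ and that at least $\kappa L$ vertices are empty, where $\kappa$ is an absolute constant. The empty vertices may be anywhere. We compute in polynomial time a plan whose maximum distance is at most $L^{O(1)}$ times
\begin{itemize}
\item $d$, on grids of fixed dimension with obstacles;
\item $\min\{d\log N,\ d+\log^{O(1)}N\}$, on arbitrary graphs;
\item $d+\log N$, on planar graphs.
\end{itemize}
For example, on every graph of minimum degree three with $2\kappa$ empty vertices, the stretch is an absolute constant once $d$ exceeds a fixed power of $\log N$. A corridor of length $L$ can force stretch $L/2-1$. Thus, given the empty vertices, the worst-case stretch of a grid map is determined up to a polynomial by its longest corridor.

On grids with fixed $L$, the same plan also approximates the total distance within a constant factor whenever the trip lengths sum to $\Omega(N)$. In that regime the two distance objectives are compatible up to constants. Finally, we prove that deciding whether two groups of robots can finish with maximum distance one is NP-hard. Together with \cite{Geft}, this completes the proof of the conjecture in \cite{YL}.

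The algorithm rests on two ideas. First, edges can be deleted, without stretching distances much, so that many vertices become leaves and every vertex has a share of a nearby leaf. Through traffic never disturbs these leaves. Second, robots from the leaves take turns occupying the busy vertices, on a schedule supplied by Hall's theorem.

Section~\ref{sec:pre} gives definitions and a basic exchange operation. Section~\ref{sec:structure} develops the first idea and Section~\ref{sec:approx} the second. Section~\ref{sec:hard} proves the hardness result, and Section~\ref{sec:end} lists open problems.

\section{Preliminaries}\label{sec:pre}
\subsection{Plans and Distance Objectives}
Let $G=(V,E)$ be a connected simple graph with $N$ vertices. The robots have distinct starts and distinct goals. In each time step, a robot waits or crosses an edge. Two robots may not occupy the same vertex, or cross the same edge in opposite directions, at the same time. The {\em maximum distance} of a plan is the largest number of edge crossings made by one robot. The {\em total distance} is the number made by all robots.

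Let $d_i$ be the distance from the start of robot $i$ to its goal, and let $d=\max_i d_i$. We assume $d\ge1$. The two objectives are at least $d$ and $\sum_i d_i$, respectively. Our algorithm uses only {\em moves} in which one robot steps onto an empty neighbor. Its plans are therefore also valid in models that forbid rotations or following.

\subsection{Corridors}
A {\em junction} is a vertex of degree at least three. A {\em corridor} is a path whose inner vertices have degree two in the graph, and its length is its number of edges. For an integer $L\ge2$, an instance is {\em $L$-open} if $G$ has no corridor longer than $L$ and at least $\kappa L$ vertices are empty. The absolute constant $\kappa$ is fixed in Section~\ref{sec:roads}. We write $A\lesssim B$ for $A\le L^{O(1)}B$, with an absolute exponent. All constructions below take polynomial time.

We use the following known result.

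\begin{theorem}[\cite{KMS}; see also \cite{Ard}]\label{t:kms}
Let $T$ be a tree with $t$ vertices that is not a path and has no corridor longer than $c$. If at least $c+2$ vertices are empty, then any configuration of the robots can be changed into any other by $O(t^3)$ moves, computable in polynomial time.
\end{theorem}

\begin{lemma}\label{l:tree}
If every vertex of a connected graph is within distance $\rho$ of a junction, then the graph has a spanning tree with no corridor longer than $2\rho+5$.
\end{lemma}
\pf Take a maximal family of vertex-disjoint subgraphs $K_{1,3}$. By maximality, every junction lies in one of these stars or is adjacent to one. Grow a breadth-first forest from the vertices of the stars, add the star edges, and extend the result to a spanning tree. In this tree every vertex is within distance $\rho+2$ of a star center. A corridor of length $2\rho+6$ would contain a vertex at distance at least $\rho+3$ from every junction.~\qed

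\subsection{Exchanges in a Tree}
A standard way to swap two robots is to bring them together, swap them, and undo the preparatory moves \cite{KMS,LB}. We need a version that disturbs every other robot only slightly.

\begin{lemma}\label{l:exchange}
Let $R$ be a tree with no corridor longer than $c$ and with at least $c+3$ empty vertices. The contents of any two vertices $u,v$ of $R$ can be exchanged by moves inside $R$. The robots on $u$ and $v$ travel $O(c^3|R|)$. Every other robot travels $O(c^3)$ and returns to its vertex.
\end{lemma}
\pf If both vertices are empty, do nothing. If one is empty, put a dummy robot on it. We now have robots $a$ on $u$ and $a'$ on $v$, and at least $c+2$ empty vertices.

Start with $B_0=\{u\}$ and repeat the following $c+2$ times. Take the path from $B_0$ to a nearest empty vertex outside $B_0$. Shift the robots on its inner vertices one step away from $B_0$. Then add to $B_0$ the first path vertex outside it, which is now empty. At the end, $B_0$ is a subtree with $c+3$ vertices whose only robot is $a$. No robot has moved more than $c+2$ times.

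Cut the path from $B_0$ to the current vertex of $a'$, excluding its vertex in $B_0$, into consecutive pieces $B_1,\dots,B_z$. Each piece has $c+3$ vertices, except that the last may have fewer. Form a subtree $C_j$ from $B_{j-1}\cup B_j$ as follows: for each junction of $R$ that has degree two in $B_{j-1}\cup B_j$, add one more of its neighbors. Then $C_j$ has $O(c)$ vertices and no corridor longer than $c$. It has more than $c+1$ vertices, so it is not a path. Each vertex of $R$ lies in at most two of the $C_j$, and $B_{j-1}$ meets none after $C_j$.

For $j=1,\dots,z-1$, use Theorem~\ref{t:kms} in $C_j$ to exchange the contents of $B_{j-1}$ and $B_j$, preserving the rest. This carries $a$ and $c+2$ empty places forward. In $C_z$, swap $a$ and $a'$, preserving the rest. Finally, reverse all moves made before this swap, with $a$ and $a'$ in each other's roles. Before the reversal, a robot other than $a$ takes part in at most two applications of Theorem~\ref{t:kms}. The bounds follow.~\qed

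\section{Structure of Graphs with Short Corridors}\label{sec:structure}
This section depends only on the graph. We contract small subtrees, thin out the edges between them, and show that the leaves that survive are well distributed.

\subsection{Sparse Skeletons}
Let $\Gamma$ be a connected graph, whose vertices we call {\em nodes}. An {\em $(\alpha,\beta,\gamma)$-skeleton} is a spanning subgraph $\Gamma'$ such that
\[
\dist_{\Gamma'}(x,y)\le\alpha\dist_\Gamma(x,y)+\beta\qquad\text{for all }x,y,
\]
together with a node for each edge of $\Gamma'$, called its {\em owner}. The owner must be within $\Gamma'$-distance $\gamma$ of both ends of the edge.

Part (a) below is the greedy spanner \cite{Alt}. Part (b) adapts the superclustering method of Elkin and Peleg \cite{EP}; see Pettie \cite{Pet} for very sparse spanners of this kind. We give proofs because we need the local ownership property.

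\begin{lemma}\label{l:skeleton}
There is an absolute integer $k\ge5$ such that every connected graph $\Gamma$ with at most $N$ nodes, $N\ge4$, has the following skeletons, in which no node owns more than $k$ edges:
\begin{itemize}
\item[(a)] a $(2\lambda,0,1)$-skeleton, if $\lambda$ is a positive integer and every ball of radius $\lambda$ has fewer than $2^\lambda$ nodes;
\item[(b)] a $(51,\beta,\beta)$-skeleton with $\beta=\log^{O(1)}N$;
\item[(c)] a $(1,0,1)$-skeleton, if $\Gamma$ is planar.
\end{itemize}
\end{lemma}
\pf For (a), scan the edges and keep one if its ends are more than $2\lambda$ apart in the graph kept so far. The result has no cycle of length at most $2\lambda+1$. A subgraph of minimum degree three would therefore have at least $2^\lambda$ nodes in a ball of radius $\lambda$. Hence we can repeatedly delete a node of degree at most two and let it own its remaining edges. For (c), keep all edges and do the same with degree at most five. We now prove (b). Distances are in $\Gamma$ unless marked otherwise.

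{\bf Parameters.} Let $\Delta_i=2^{(3/2)^i}$ and $w_i=\Delta_0\cdots\Delta_{i-1}=\Delta_i^2/4$. Let $I=O(\log\log N)$ be least with $w_I>N$, and let $J=\lceil4\log_2I\rceil$. Define
\[
\rho_0=1,\qquad
\ell_i=\begin{cases}2^i\rho_i&i<J,\\ \rho_i&i\ge J,\end{cases}\qquad
\rho_{i+1}=\rho_i+12\ell_i.
\]
Then $\rho_i\le13^i2^{\min(i,J)^2}$, so $\rho_I=2^{O(I)}=\log^{O(1)}N$.

{\bf Construction.} Round $i$ begins with a set $A_i$ of centers that have disjoint {\em territories}. Each territory has at least $w_i$ nodes, all within $\Gamma'$-distance $\rho_i$ of its center. Initially every node is a center and its own territory. The edges of $\Gamma'$ are those of the paths bought below.

Call a center {\em crowded} if at least $\Delta_i$ members of $A_i$, including itself, lie within distance $6\ell_i$. Let $A_{i+1}$ be a maximal set of crowded centers that are pairwise more than $12\ell_i$ apart. Each member of $A_i$ within $12\ell_i$ of $A_{i+1}$ buys a shortest path to a nearest member of $A_{i+1}$ and hands it its territory. The other members of $A_i$ are not crowded. Each of them buys shortest paths to all members of $A_i$ within $6\ell_i$, and the nodes of its territory receive {\em level} $i$.

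A member of $A_{i+1}$ receives the territories of all centers within $6\ell_i$ of it, so the invariant is maintained. In particular $A_I$ is empty, and every node receives a level below $I$. Finally, for $J<i<I$, each member of $A_J$ within $3\ell_i$ of $A_i$ buys a shortest path to a nearest member of $A_i$.

{\bf Ownership.} Spread each edge bought in round $i$ evenly over the buyer's territory at the start of that round. A node receives at most $12\ell_i\Delta_i/w_i=48\ell_i/\Delta_i$. Since $\ell_i\le13^{i+1}2^{(i+1)^2}$, the sum over $i$ is bounded by an absolute constant. Spread the final purchases over the territories of $A_J$. These add at most $\rho_I/w_J=O(1)$ per node, because $(3/2)^J\ge I^2$. By integrality of bipartite flows, each edge can be given to one of the nodes sharing it so that every node owns $O(1)$ edges. An owner is within $\Gamma'$-distance $\rho_I$ of both ends.

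{\bf Distances.} We claim that if $u$ has level $i$, $v$ has level at least $j=\min(i,J)$, and $\dist(u,v)\le\ell_i$, then
\begin{equation}\label{e:jump}
\dist_{\Gamma'}(u,v)\le3\dist(u,v)+8\rho_i.
\end{equation}
Let $x\in A_i$ and $y\in A_j$ be the centers of $u$ and $v$. Put $D=\dist(x,y)\le\dist(u,v)+2\rho_i\le3\ell_i$. Either $j=i$, and we put $y'=y$, or $y$ bought a path of length at most $D$ to some $y'\in A_i$. In both cases $\dist(x,y')\le2D\le6\ell_i$, so $x$ bought a shortest path to $y'$. Thus $\dist_{\Gamma'}(u,v)\le2\rho_i+3D$, proving the claim.

Take a shortest path of length $e$ in $\Gamma$, with first node $u_1$. Given $u_t$, of level $i_t$, let $v_t$ be the last node at most $\ell_{i_t}$ steps further along the path that has level at least $\min(i_t,J)$. Possibly $v_t=u_t$. Unless the path ends at $v_t$, let $u_{t+1}$ be the next node. Apply \eqref{e:jump} to each pair $u_t,v_t$, and to each edge $v_tu_{t+1}$ from its end of lower level. The ends of the path are then at $\Gamma'$-distance at most $3e+16\sum_t\rho_{i_t}$.

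For $i<J$, the nodes $u_t$ of level $i$ are more than $\ell_i$ apart, so they contribute at most $\rho_i+e/2^i$ to the sum. After a node $u_t$ of level at least $J$, the next such node is more than $\rho_{i_t}$ steps away. These nodes therefore contribute at most $e+\rho_I$. The sum is at most $3e+2\rho_I$, and the distance is at most $51e+32\rho_I$.~\qed

\subsection{Roads, Bays, and Districts}\label{sec:roads}
Set $p=2(2k+3)$ and $\kappa=41p$, and define
\[
s=p(2L+6)+1,\quad r=2s,\quad c=4r+5,\quad h=c+3,\quad b=21(h+3),\quad q=4rb.
\]
These numbers are all $O(L^2)$, and $h+1\le\kappa L$.

Consider an $L$-open instance. Since $N\ge\kappa L$, the graph is neither a path nor a cycle, and every vertex is within distance $L$ of a junction. Lemma~\ref{l:tree} gives a spanning tree $T$ with no corridor longer than $2L+5$. If $N<2rb$, Theorem~\ref{t:kms} applied to $T$ solves the instance with $L^{O(1)}$ moves, which meets all our bounds. Assume from now on that $N\ge2rb$.

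{\bf Clusters.} Root $T$. Call a vertex a {\em head} if it is the root, or if its depth is a multiple of $s$ and it has a descendant $s-1$ levels below it. Assign every vertex to its nearest ancestor that is a head, possibly itself. This partitions $T$ into rooted subtrees, called {\em clusters}, of depth at most $r-2$. A {\em port} is a vertex with no child in its cluster.

Every cluster has at least $p$ ports. Suppose first that its head has a descendant $s-1$ levels below. The cluster contains all descendants down to that level. The path to this descendant has at least $p$ inner vertices that are junctions of $T$, and their side branches lead to distinct ports. Otherwise the cluster is all of $T$, and it has at least $N/s\ge p$ ports.

Let $\Gamma$ be the simple graph obtained from $G$ by contracting the clusters. Fix an $(\alpha,\beta,\gamma)$-skeleton $\Gamma'$ from Lemma~\ref{l:skeleton} and a positive integer $\lambda$ such that
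\begin{equation}\label{e:growth}
\text{every ball of radius $\gamma\lambda$ in $\Gamma$ has fewer than $2^\lambda/p$ nodes.}
\end{equation}
Let $G'$ consist of the cluster trees and, for each edge of $\Gamma'$, one corresponding edge of $G$, called a {\em link}. Write $\dist'$ for distance in $G'$. Vertices whose clusters are at $\Gamma'$-distance $e$ are at $G'$-distance at most $2r(e+1)$. Hence
\begin{equation}\label{e:dist}
\dist'(u,v)\lesssim\alpha\dist_G(u,v)+\beta+1.
\end{equation}
Reserve three ports in every cluster. A port is {\em blocked} if it is reserved or is an end of a link. The other ports are {\em bays}; they are leaves of $G'$. Every vertex that is not a bay is a {\em road vertex}.

\begin{lemma}\label{l:district}
There are a number $\delta\lesssim\gamma\lambda$ and a partition of $V$ into {\em districts} $D_1,\dots,D_m$ with the following properties. Each district has at most $q$ vertices and at least $b$ bays. Any two vertices in the same district or in consecutive districts are at $G'$-distance at most $\delta$.
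\end{lemma}
\pf {\bf Assigning vertices to bays.} Charge each reserved port to its own cluster, and each other blocked port to the owner of one of its links. A cluster is charged at most $2k+3=p/2$ times. Designate $p$ ports in each cluster. From each blocked port draw arcs to two designated ports of the cluster charged, using no designated port twice. In the resulting digraph on the ports, all in-degrees are at most one. Blocked ports have out-degree two, and bays have out-degree zero. An arc spans $\Gamma'$-distance at most $\gamma$.

Every port can reach a bay in fewer than $\lambda$ steps. Otherwise $2^\lambda$ walks of length $\lambda$ would start there. Their ends would be distinct, because in-degrees are at most one. These ends are designated ports of clusters in a ball of radius $\gamma\lambda$, contradicting \eqref{e:growth}.

At each blocked port, choose an arc that starts a shortest walk to a bay and call it the {\em main} arc. Call the other arc the {\em side} arc. Send the port along its side arc, and then along main arcs until it reaches a bay. This takes at most $\lambda$ steps. Distinct blocked ports reach distinct bays: the origin is recovered by walking backward from the bay until the first side arc has been crossed. Send each bay to itself.

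Now map each vertex to a port at or below it in its cluster, and then to that port's bay. Each bay receives at most $2r$ vertices, including itself. They are all within $G'$-distance $a=2r(\gamma\lambda+1)$ of it. In particular, there are at least $b$ bays.

{\bf Ordering the bays.} Join two bays if an edge of $G'$ joins vertices assigned to them. This graph is connected. By Sekanina's theorem \cite{Sek}, the vertices of a connected graph can be listed so that consecutive ones are at distance at most three; a traversal of a spanning tree finds the list. Consecutive bays in our list are thus at $G'$-distance at most $3(2a+1)$. Cut the list into runs of between $b$ and $2b-1$ bays. Let a district consist of the vertices assigned to one run. The claims hold with $\delta=12b(2a+1)+2a$.~\qed

\begin{lemma}\label{l:region}
Let $F,F'$ be districts, possibly equal, and suppose that any two vertices of $F\cup F'$ are at $G'$-distance at most $\ell$. There is a tree $R\subseteq G'$ with $|R|\lesssim\ell$ that contains $F\cup F'$, contains no other bay, and has no corridor longer than $c$.
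\end{lemma}
\pf Join one vertex of $F$ to all vertices of $F\cup F'$ by shortest paths in $G'$. No inner vertex of these paths is a bay. For each vertex obtained, add the path to its head and the three paths from that head to its cluster's reserved ports. This adds no bay, and the resulting connected subgraph has at most $8qr(\ell+1)$ vertices. The three paths form a tree with at least three leaves, so they contain a junction of the subgraph. Every vertex is therefore within distance $2r$ of a junction. Apply Lemma~\ref{l:tree}.~\qed

\section{Approximation of Distance-Optimal MPP}\label{sec:approx}
From now on, every vertex holds a {\em token}, which is a robot or a {\em blank}. An {\em exchange in $R$} swaps the tokens on two vertices of a tree $R$ from Lemma~\ref{l:region}. It is {\em legal} if $R$ holds at least $h$ blanks. Its {\em cost} is $|R|$ for each of the two tokens and $1$ for every other token in $R$, so at most $3|R|$ in total. By Lemma~\ref{l:exchange}, a sequence of legal exchanges gives a plan in which each robot travels $O(c^3)$ times its cost.

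\subsection{Sharing the Work}
An {\em itinerary} is a sequence of districts $F_0,\dots,F_z$ in which no district occurs more than $20$ times. For $1\le t\le z$, let $R_t$ be the tree of Lemma~\ref{l:region} for $F_{t-1}\cup F_t$. Put $W=\max_t|R_t|$. A bay lies in at most $40$ of these trees, but a road vertex may lie in all of them. The next lemma replaces the occupant of such a vertex often enough.

\begin{lemma}\label{l:pass}
Fix an itinerary. Let $X$ be a set of bays with at most nine in each district. Let $M\subseteq F_1\cup\dots\cup F_z$ be a set of road vertices with at most two in each district. Suppose that $h$ blanks, called the {\em crew}, occupy bays of $F_0\setminus X$. There is a sequence of $z$ stages, called a {\em pass}, in which stage $t$ consists of at most $h+3$ exchanges in $R_t$, such that:
\begin{itemize}
\item[(a)] No token on $X$ is exchanged. The crew stays in $R_t$ during stage $t$ and finishes on bays of $F_z$.
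\item[(b)] Each token outside the crew is exchanged at most twice. There are at most $2W+80$ stages $t$ during which it is in $R_t$.
\item[(c)] Each token that starts on $M$ is exchanged exactly once. If this happens in stage $t$, it goes to a bay of $F_t$. At most three of these tokens are exchanged per stage.
\end{itemize}
Consequently, all exchanges are legal, each token outside the crew has cost $O(hW)$, and the total cost is $O(h\sum_t|R_t|)$.
\end{lemma}
\pf Let $Z_0$ be the set of bays occupied by the crew. For each $t\ge1$, choose a set $Z_t$ of $h$ bays and a set $Y_t$ of three bays in $F_t$. As $b\ge9+20(h+3)$, all these sets can be chosen disjoint from each other and from $X$.

{\bf The schedule.} For each road vertex $x$, list in order the stages $t$ with $x\in R_t$. Cut the list into {\em blocks} of $W$ consecutive entries, ignoring a shorter remainder. Each block contains $W$ stages, and each stage $t$ belongs to at most $|R_t|\le W$ blocks. Any $j$ blocks therefore contain at least $j$ distinct stages. By Hall's theorem, we can select one stage from every block so that no stage is selected twice.

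{\bf The stages.} A road vertex is {\em due} in stage $t$ if $t$ was selected for one of its blocks. A vertex of $M$ is also due in the first stage $t\ge1$ for which it belongs to $F_t$. At most three vertices are due in a stage, and they all lie in $R_t$. {\em Relieve} each of them by exchanging its token with the token on a separate bay of $Y_t$. Then move the crew from $Z_{t-1}$ to $Z_t$ by $h$ exchanges. This gives (a).

{\bf The tokens.} A token removed from a road vertex lands on a bay of some $Y_t$ and is never exchanged again. This gives (c). A token that starts on $Z_t$, $t\ge1$, goes to $Z_{t-1}$ and stays there. A token that starts on $Y_t$ may go to one road vertex, and then to a bay where it stays. Thus each token outside the crew is exchanged at most twice, and it occupies at most two bays and at most one road vertex $x$.

The two bays account for at most $80$ stages in (b). A run of entries in the list of $x$ with no relief of $x$ contains no complete block, so it has length at most $2W-2$. Including the reliefs at its two ends, the token's stay on $x$ accounts for at most $2W$ stages.~\qed

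\subsection{Sparse Permutations}
Fix $h+1$ bays of $D_1$ and call them the {\em home}.

\begin{lemma}\label{l:sparse}
Suppose that the home is empty. Let $U$ be a set of vertices outside the home with at most two in each district, and let $\sigma$ be a permutation of $U$. Put $e(u)=\dist'(u,\sigma(u))$ if $u$ holds a robot, and $e(u)=0$ otherwise. There is a sequence of legal exchanges that takes the robot on each $u\in U$ to $\sigma(u)$ and returns every other robot to its vertex. Each robot has cost $\lesssim\delta+\max_u e(u)$, and the total cost is $\lesssim\delta N+\sum_u e(u)$.
\end{lemma}
\pf {\bf Loading.} Let $g_1$ be one home bay, and use the blanks on the other $h$ as the crew. Run a pass along $D_1,\dots,D_m,D_m,\dots,D_1$. Take $M$ to be the road vertices of $U$, and $X$ to be $g_1$ together with the bays of $U$. Here $W\lesssim\delta$. The token from each $u\in U$ ends on a bay $\varphi(u)$ with $\dist'(u,\varphi(u))\lesssim\delta$. The set $U'=\varphi(U)$ has at most $2+6=8$ bays in each district. The crew is again in $D_1$, and $g_1$ is empty.

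{\bf Planning the deliveries.} For $i\ge2$, choose a bay $g_i\in D_i\setminus U'$. Let $X'=U'\cup\{g_1,\dots,g_m\}$. Draw an arrow from $\varphi(u)$ to $\varphi(\sigma(u))$ whenever $\varphi(u)$ holds a robot and $\sigma(u)\ne u$. The arrows form disjoint paths and cycles, and each path ends at a blank. We build an itinerary starting at $D_1$, with at most one exchange on $X'$ attached to each step.

For $i=1,\dots,m$, suppose that the itinerary has reached $D_i$ and that $g_i$ is empty. Treat the paths that end in $D_i$, and the untreated cycles that meet $D_i$, as follows.
\begin{itemize}
\item For a path $v_1\to\dots\to v_j$ with $v_j\in D_i$, visit the districts of $v_{j-1},\dots,v_1$. Attach the exchanges $(v_j\,v_{j-1}),\dots,(v_2\,v_1)$ to these steps. Return through the districts of $v_2,\dots,v_j$ with no exchanges attached.
\item For a cycle $v_1\to\dots\to v_j\to v_1$ with $v_j\in D_i$, first repeat $D_i$ with the exchange $(g_i\,v_j)$. Then visit the districts of $v_{j-1},\dots,v_1$, with the same exchanges as for a path. Return directly to $D_i$ with the exchange $(v_1\,g_i)$.
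\end{itemize}
In both cases each robot involved follows its arrow, and $g_i$ ends empty. If $i<m$, continue to $D_{i+1}$ with the exchange $(g_i\,g_{i+1})$. After finishing $D_m$, return through $D_{m-1},\dots,D_1$ and undo the exchanges $(g_i\,g_{i+1})$ in reverse order.

The outward and return trips contribute at most two occurrences of each district. Each vertex of $U'$ contributes at most two occurrences of its own district. No district therefore occurs more than $18$ times.

{\bf Making the deliveries.} Run a pass along this itinerary with $X=X'$ and $M=\emptyset$. At the start of each stage $t$, insert the attached exchange, if any, performing it in $R_t$. Then perform the exchanges of the pass in reverse order, omitting the inserted ones.

The inserted exchanges act only on $X'$, and the others act only outside $X'$. Hence the crew is always where it is needed, and all tokens outside $X'$ are restored. The contents of the $g_i$ are restored as well. The net effect is to move the robots on $U'$ along their arrows.

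Every arrow accounts for at most two steps of the itinerary. For the arrow leaving $\varphi(u)$, these steps have $|R_t|\lesssim\delta+e(u)$. There are $O(N)$ other steps, each with $|R_t|\lesssim\delta$. A robot outside $X'$ obeys Lemma~\ref{l:pass}(b), and the insertions add only one exchange per stage. A robot on $X'$ is exchanged at most twice and occupies at most three bays, so it lies in $O(1)$ of the trees used. The stated cost bounds therefore hold for this phase. Blanks on $X'$ may be exchanged many times, but they are not robots.

{\bf Unloading.} Perform the loading pass in reverse. Its crew is in the required position, so this is legal. The token on each $\varphi(u)$ goes to $u$, and all other robots return to their original vertices. Each robot pays what some token outside the crew paid during loading.~\qed

\subsection{Arbitrary Instances}
The last step uses an edge-coloring argument familiar from permutation routing; see, for example, \cite{ACG}.

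\begin{lemma}\label{l:all}
The instance has a plan with maximum distance $\lesssim\alpha d+\beta+\gamma\lambda$ and total distance $\lesssim\alpha\sum_i d_i+(\alpha+\beta+\gamma\lambda)N$.
\end{lemma}
\pf {\bf Clearing the home.} Suppose that a home vertex is occupied. Take a shortest path in $G$ from it to a nearest empty vertex $y$ outside the home. Starting at the far end, move the last robot on the path to $y$, and every other robot on it to the former position of the next robot. The empty inner vertices of the path all belong to the home, so each robot travels at most $h+1$. The number of occupied home vertices falls by one.

Repeat until the home is empty. Do the same to the goal configuration, and append those moves in reverse at the end of the plan. Each robot travels at most $2(h+1)^2$ in these two phases, and each $d_i$ increases by at most that amount.

{\bf Factoring the permutation.} Extend the new map from starts to goals to a permutation $\pi$ of the vertices outside the home. For each such vertex $u$, draw an arc from the district of $u$ to the district of $\pi(u)$. Each district has equal in-degree and out-degree, at most $q$. Add dummy loops until both equal $q$. By K\H{o}nig's edge-coloring theorem, the arcs split into $q$ classes, in each of which every district has one incoming and one outgoing arc.

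Let $U_j$ be the set of vertices whose arcs are in class $j$. For $u\in U_j$, the district of $\pi(u)$ has no dummy loop in class $j$. It therefore contains exactly one vertex of $U_j$, which we call $\sigma_j(u)$. Each $\sigma_j$ is a permutation of $U_j$, and the sets $U_j$ are disjoint. Applying $\sigma_1,\dots,\sigma_q$ brings every token into the district of its target. Moreover,
\[
\dist'(u,\sigma_j(u))\le\dist'(u,\pi(u))+\delta.
\]
What remains is a permutation within each district that fixes the home. It is a product of at most $q$ permutations, each consisting of at most one transposition per district and fixing the home. These move tokens by $G'$-distance at most $\delta$.

Apply Lemma~\ref{l:sparse} to the at most $2q$ factors in turn. The home is empty after each application. The bounds follow from \eqref{e:dist} and $\delta\lesssim\gamma\lambda$.~\qed

\begin{theorem}\label{t:main}
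Every $L$-open instance is solvable, and plans with the following guarantees can be computed in polynomial time.
\begin{itemize}
\item[(i)] Fix $\nu$, and suppose that every ball of radius $t$ in $G$ has at most $(2t+1)^\nu$ vertices. This includes every subgraph of the $\nu$-dimensional grid. Then one plan has maximum distance $O(L^{O(1)}d)$ and total distance $O(L^{O(1)}(\sum_i d_i+N))$.
\item[(ii)] On any graph, the maximum distance is at most $L^{O(1)}d\log N$.
\item[(iii)] On any graph, the maximum distance is at most $L^{O(1)}(d+\log^{O(1)}N)$.
\item[(iv)] On a planar graph, the maximum distance is at most $L^{O(1)}(d+\log N)$.
\end{itemize}
\end{theorem}
\pf We choose a skeleton and apply Lemma~\ref{l:all}. In case (i), a ball of radius $\lambda$ in $\Gamma$ has at most $(4r(\lambda+1)+1)^\nu$ nodes. Thus \eqref{e:growth} holds with $\gamma=1$ and some $\lambda=O(\log L)$, and we use Lemma~\ref{l:skeleton}(a). In the other cases take $\lambda=\lceil\log_2(pN)\rceil+1$, which satisfies \eqref{e:growth} for every $\gamma$. Parts (a), (b), and (c) of Lemma~\ref{l:skeleton} give (ii), (iii), and (iv), respectively. For (iv), note that contraction preserves planarity.~\qed

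When the robots form {\em groups}, each group has a set of goals that its members may fill in any order.

\begin{corollary}\label{c:approx}
Fix $L$. On $L$-open instances with any number of groups, the maximum distance can be approximated in polynomial time within $O(\log N)$. On subgraphs of a grid of fixed dimension, the factor is $O(1)$. If, on such a subgraph, the robots are labeled and $\sum_i d_i=\Omega(N)$, one plan approximates both distance objectives within $O(1)$.
\end{corollary}
\pf Assign goals within each group by a bottleneck matching. The resulting $d$ is a lower bound on the maximum distance of every plan. Apply Theorem~\ref{t:main}.~\qed

\remark The dependence on $L$ cannot be removed. Suppose that two adjacent robots in the middle of a corridor of length $L$ must swap, so $d=1$. Their order cannot change until one of them reaches an end of the corridor, which requires distance at least $L/2-1$.

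The term $N$ in Theorem~\ref{t:main}(i) is also necessary. Take a comb with teeth of length one, place a constant number of empty vertices at one end, and ask two adjacent robots at the other end to swap. No motion is possible within a fully occupied tree. Every spine edge that separates the two robots from all the empty vertices must therefore be crossed, for a total distance of $\Omega(N)$.~\rqed

\section{Computational Complexity for Two Groups}\label{sec:hard}
We now prove the maximum distance case of the conjecture in \cite{YL}. When each robot may move only once, the two groups must choose matchings that do not use an edge in opposite directions. The reduction was suggested by the hardness of finding disjoint perfect matchings \cite{Fri}, but we reduce directly from 3SAT.

\begin{theorem}\label{t:hard}
For two groups of robots, it is NP-hard to decide whether a plan of maximum distance at most one exists, even on $2$-open instances. Hence it is NP-hard to approximate the maximum distance on these instances within any factor below two.
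\end{theorem}
\pf {\bf Instance construction.} Take a formula with $m$ clauses, each on three distinct variables. For each variable $x_i$, create a cycle $v_{i,0},\dots,v_{i,6m-1}$. Put red robots on its even vertices and red goals on its odd vertices.

If $x_i$ occurs in clause $j$, put a blue robot on $v_{i,6j-3}$. Put a blue goal on $v_{i,6j-2}$ if the literal is positive, and on $v_{i,6j-4}$ if it is negative. Call these the {\em start} and the {\em goal} of the literal. For each clause, add two vertices holding blue robots, both adjacent to its three literal goals. Also add two blue goal vertices, both adjacent to its three literal starts. Finally, add $2\kappa$ vertices that are neither starts nor goals, each adjacent to every other vertex. The instance is connected and $2$-open.

{\bf From an assignment to a plan.} Given a satisfying assignment, move the red robots of each true variable one step in the direction of increasing index. Move those of each false variable the other way. In each clause, choose a true literal and move its blue robot to that literal's goal. Move the robots of the other two literals to the clause's two added goals. Move the clause's two added robots to the remaining literal goals.

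Make all these moves simultaneously. Their destinations are distinct. Robots moving along the same variable cycle move in the same direction, and every other edge is used at most once. This is a plan of maximum distance one.

{\bf From a plan to an assignment.} Suppose that every robot moves at most once. No robot starts on a goal of its own color, so each moves to an adjacent goal. On each variable cycle, the red moves form a perfect matching and hence all have the same direction. Set the variable to true if that direction is increasing.

Of the three literal robots of a clause, at most two can use its added goals. Some literal robot therefore moves to its own literal goal, the only other blue goal adjacent to it. If that literal were false, a red robot would cross the same edge in the opposite direction. Since neither robot makes any other move, they would collide, either on the edge or at one of its ends. Thus every clause has a true literal.~\qed

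\section{Conclusion}\label{sec:end}
With short corridors and a constant number of empty vertices, congestion increases the necessary range of a robot by at most a constant factor on grids. On general graphs the same holds up to an additive polylogarithmic term. The constants are large, particularly the value of $k$ from Lemma~\ref{l:skeleton}(b), and we have not tried to optimize them. For parts (i) and (ii) of Theorem~\ref{t:main}, the proof works with $k=2$ and $224L+689$ empty vertices.

Several questions remain. Our plans are sequential, and we give no approximation guarantee for their makespan. When corridors are long or too few vertices are empty, the approximability of the maximum distance is not settled here. Finally, the additive term in Theorem~\ref{t:main} comes from fixing the roads and bays in advance. Letting them change during the plan might remove it.

\begin{conjecture}
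Every $L$-open instance has a plan of maximum distance at most $L^{O(1)}d$.
\end{conjecture}

\end{document}
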